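# How Far Does a Penalized Spline Leak? Sharp Locality Bounds for 3D Point Cloud Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Trivariate penalized splines over triangulations (TPST) are used on irregular solids because they do not borrow information across gaps in the domain. We ask how far they carry information *through* the domain. Let $h$ be the mesh size, $b$ the bandwidth implied by the penalty, and $w$ the thickness of the solid. For splines of sufficiently high degree and every penalty, we prove that the weight of an observation decays exponentially in the distance inside the solid, with range $h+b+b^2/w$. The last term is sharp: on a thin horseshoe, half of a signal placed on one arm reappears on the other, even when the arms are arbitrarily many bandwidths apart. We also determine what can happen without a lower bound on the thickness. At a fixed penalty, deleting a vanishing volume from a convex solid can turn TPST into any symmetric smoother between the original smoother and the identity, and into no other. On thick solids, our bounds give the optimal uniform rate for twice differentiable signals when the penalty does the smoothing.

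## 1. Introduction

Measurements attached to three-dimensional (3D) point clouds often live on solids with narrow gaps and thin parts, such as vessels and folded tissue. A smoother that ignores the solid mixes observations from opposite sides of a gap. This is the "leakage" problem of Ramsay (2002) and Wood et al. (2008), usually illustrated with a horseshoe. Li et al. (2021) address it with the TPST estimator, which fits splines on a triangulation of the solid and integrates the squared Hessian over the solid only.

This construction is meant to make the fit at a point depend on observations that are nearby within the solid. In one dimension such a principle is well established: a cubic smoothing spline with normalized penalty $\lambda$ has exponentially decaying weights with bandwidth $b=\lambda^{1/4}$ (Silverman, 1984; Nychka, 1995). Equivalent kernels are also known for P-splines on intervals and rectangles (Li and Ruppert, 2008; Xiao et al., 2013). On triangulations, Huang (2003) treats the unpenalized estimator locally, and Huang and Su (2021) give $L^2$ rates for the penalized one. The uniform bounds of Lai and Wang (2013) and Li et al. (2021) treat the penalty as a perturbation. To our knowledge, the leakage of the penalized estimator itself has not been quantified in terms of the shape of the domain. We do so in three steps.

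First, we show that the range of influence is at most of order $h+b+b^2/w$. The constants do not depend on the width of any gap.

Second, we show that the term $b^2/w$ is attained on an ordinary horseshoe. The mechanism is torsion. A slope across a thin bar barely changes the residuals in the bar, while the penalty keeps that slope nearly constant along it. The bar therefore acts as a drive shaft between its ends. Ferraresso and Provenzano (2021) found a related effect for thin planar rings, where the transverse slope survives as an extra unknown in the limiting eigenvalue problem.

Third, we identify all smoothers obtainable by deleting a small volume from a convex solid. The closest earlier result is that of Camar-Eddine and Seppecher (2003), who realize arbitrary objective nonnegative quadratic energies as limits of elastic composites with unbounded stiffness. Here the penalty is fixed, so all couplings must come from the shape alone.

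Sections 2 and 3 introduce the solids and the estimator. Section 4 states the results, and Section 5 discusses them. The proofs are in the supplemental materials.

## 2. Solids, trivariate splines and basic properties

### 2.1. Triangulations and thickness

A *solid* $\Omega\subset\mathbb R^3$ is the union of the tetrahedra of a finite triangulation $\triangle$, and is assumed to have connected interior. Let $|\Omega|$ be its volume and $h$ the longest edge of $\triangle$. The triangulation is *$\beta$-quasi-uniform* if every tetrahedron has inradius at least $h/\beta$. We write $\operatorname{dist}_\Omega$ for the length of a shortest path inside $\Omega$.

We call $\Omega$ *$w$-thick* if each of its points lies in a convex subset of $\Omega$ with diameter at most $w$ and inradius at least $w/\beta$. This places no restriction on the gaps. A $w$-thick solid is $\delta$-thick for every $\delta\le w$, and quasi-uniformity makes $\Omega$ automatically $h$-thick.

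**Lemma 1.** *If $\Omega$ is $\delta$-thick, there are a finite set $\mathcal N\subset\Omega$ and a smooth nonnegative partition of unity $\{\psi_\nu\}_{\nu\in\mathcal N}$ on $\Omega$ with the following properties. We have $|D^k\psi_\nu|\le C_k\delta^{-k}$, the function $\psi_\nu$ vanishes where $\operatorname{dist}_\Omega(\nu,\cdot)>C\delta$, and at most $C$ of the functions are nonzero near any point. The constants depend only on $\beta$ and $k$.*

### 2.2. Trivariate splines

Let $\mathcal P_d$ be the polynomials of degree at most $d$. The space $\mathcal S=\mathcal S_d^r(\triangle)$ consists of the piecewise $\mathcal P_d$ functions whose derivatives up to order $r$ agree wherever two tetrahedra meet. Throughout, $d,r\ge1$.

**Lemma 2.** *Let $d\ge8r+1$ and let $\triangle$ be $\beta$-quasi-uniform. There are linear projections $\mathcal I_T:C^\infty(T)\to\mathcal P_d$, $T\in\triangle$, such that*
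$$\|D^k(f-\mathcal I_Tf)\|_{\infty,T}\le Ch^{d+1-k}\|D^{d+1}f\|_{\infty,T},\qquad k=0,1,2.$$
*If $f$ is $C^\infty$ on each tetrahedron and its derivatives up to order $r$ agree wherever tetrahedra meet, then the pieces $\mathcal I_Tf$ form a spline $\mathcal If\in\mathcal S$.*

These are the classical finite element interpolants; see Lai and Schumaker (2007) and Hu et al. (2024). The last assertion requires no extra smoothness at edges or vertices. It lets us work with the full space $\mathcal S$ without assuming a stable local basis.

## 3. Penalized spline estimators and their leakage

We observe $W_i=m(p_i)+\epsilon_i$ at distinct points $p_1,\dots,p_n\in\Omega$. The TPST estimator $\widehat m$ minimizes
$$\sum_{i=1}^n\{W_i-s(p_i)\}^2+\rho_n\int_\Omega|D^2s|^2,\qquad s\in\mathcal S,$$
where $|D^2s|$ is the Frobenius norm of the Hessian. Put
$$\mu=\frac{|\Omega|}{n}\sum_{i=1}^n\delta_{p_i},\qquad \lambda=\frac{\rho_n|\Omega|}{n},\qquad b=\lambda^{1/4}.$$
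Regarding $W$ as an element of $L^2(\mu)$, we write $\widehat m=SW$. It is characterized by
$$\langle SW,s\rangle_\lambda=\int Ws\,d\mu\quad(s\in\mathcal S),\qquad \langle u,s\rangle_\lambda=\int us\,d\mu+\lambda\int_\Omega D^2u:D^2s. \tag{3.1}$$
We also allow $\mu$ to be Lebesgue measure, the large sample limit of a uniform design. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\|\cdot\|$ for the Lebesgue $L^2$ norm. A set in the subscript restricts the integral to that set.

Let $K_p=K(p,\cdot)\in\mathcal S$ be the reproducing kernel of $\langle\cdot,\cdot\rangle_\lambda$. Then
$$\widehat m(p)=\frac{|\Omega|}{n}\sum_{i=1}^nK(p,p_i)W_i,$$
so $K$ gives the exact weights. Its height is $K^*=\sup_pK(p,p)=\sup_{p,q}|K(p,q)|$.

For disjoint $A,B\subset\Omega$, define the *leakage* from $B$ to $A$ by
$$\mathcal L(A,B)=\sup\{\|SW\|_{\mu,A}:\ W=0\text{ off }B,\ \|W\|_\mu\le1\}.$$
On $L^2(\mu)$ we have $0\preceq S\preceq I$, hence $\|S-I/2\|\le1/2$. Thus $\mathcal L(A,B)\le1/2$ in all cases.

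## 4. Theoretical results

### 4.1. The range of leakage

We use the following assumptions.

- **(A1)** The degree satisfies $d\ge8r+1$.
- **(A2)** The triangulation is $\beta$-quasi-uniform, and $\Omega$ is $w$-thick with $w\ge h$.
- **(A3)** For some $\kappa\ge1$, we have $\kappa^{-1}\|g\|_T^2\le\|g\|_{\mu,T}^2\le\kappa\|g\|_T^2$ for all $T\in\triangle$ and $g\in\mathcal P_d$.

For a random design with density comparable to $1/|\Omega|$, Bernstein's inequality gives (A3) with probability tending to one if the number $N$ of tetrahedra satisfies $N\log n/n\to0$. In Sections 4.1 and 4.2, the constants $c,C>0$ depend only on $d,r,\beta,\kappa$. Set
$$\delta=\min\{w,\max(h,b)\},\qquad R=h+b+b^2/w.$$

**Proposition 1.** *Under (A2) and (A3), $K^*\le C\delta^{-3}$. If, in addition, $w\le b$ and $\Omega$ has some $\beta$-quasi-uniform triangulation of size $w$, then*
$$K^*\le Cw^{-2}\min(b^2w,|\Omega|)^{-1/3}.$$

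**Theorem 1.** *Under (A1)–(A3), for every $\lambda\ge0$,*
$$\mathcal L(A,B)\le Ce^{-c\operatorname{dist}_\Omega(A,B)/R},\qquad |K(p,q)|\le CK^*e^{-c\operatorname{dist}_\Omega(p,q)/R}.$$

If the solid is at least one bandwidth thick, the range is of order $h+b$. This yields a uniform risk bound.

**Corollary 1.** *Assume (A1)–(A3), $b\le w$ and $h\le1$. Let $m$ be $C^{\ell+1}$ near $\Omega$, where $1\le\ell\le d$, with derivatives of orders $2$ and $\ell+1$ bounded by $M$ on $\Omega$. Given the design, let the errors be independent, centered and sub-Gaussian with parameter $\sigma$. Then, conditionally on the design,*
$$\mathrm E\|\widehat m-m\|_{\infty,\Omega}\le CM\Big\{h^{\ell+1}+\frac{b^4}{(h+b)^2}\Big\}+C\sigma\Big\{\frac{|\Omega|\log n}{n(h+b)^3}\Big\}^{1/2}.$$

**Remark 1.** On a fixed solid, $\ell=1$ and $b\asymp(\log n/n)^{1/7}$ give the optimal rate $(\log n/n)^{2/7}$ of Stone (1982) for every admissible mesh with $h\le b$. The uniform bound in Theorem 1 of Li et al. (2021) contains a term of order $(b/h)^4$, so it does not tend to zero in this regime. Their degree condition $d\ge6r+3$ coincides with (A1) for $r=1$ and is weaker for $r\ge2$.

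### 4.2. Leakage along a horseshoe

Let $w\le b/8$, $b\le L\le b^2/w$ and $H=(b^2w)^{1/3}$. In coordinates $(x,y,z)$, let $\Omega$ consist of the bar $[0,L]\times[0,w]\times[-w,0]$ and the two arms
$$A=[0,w]^2\times[0,H],\qquad B=[L-w,L]\times[0,w]\times[0,H].$$
This solid is $w$-thick, and the Euclidean distance between its arms is $L-2w$. Let $m=z/H$ on $B$ and $m=0$ elsewhere.

**Theorem 2.** *For any $d,r\ge1$, under (A2) and (A3),*
$$\sup_{A\cup B}\Big|Sm-\theta\frac zH\Big|\le C\eta,\qquad \eta=\Big(\frac wb\Big)^{1/6}+\Big(\frac{Lw}{b^2}\Big)^{1/2},$$
*where $\theta=\int_Bz^2d\mu\big/\int_{A\cup B}z^2d\mu\in[c,1-c]$. For a design that is symmetric between the arms, $\theta=1/2$ and $\mathcal L(A,B)\ge1/2-C\eta$.*

**Remark 2.** When $b\ll L\ll b^2/w$, the two arms receive almost the same fit, although only one carries a signal. For a symmetric design, the leakage approaches its largest possible value $1/2$.

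Now take $L$ to be a small fixed multiple of $b^2/w$, and let $w/b\to0$. Then $\mathcal L(A,B)\ge c$ at a distance of order $R$. Moreover, for $p$ at the tip of $A$, the inequality $Sm(p)\ge c$ gives
$$\max_{q\in B}K(p,q)\ge c/\mu(B)\ge cw^{-7/3}b^{-2/3}.$$
Thus the range in Theorem 1 and the second height bound in Proposition 1 are attained simultaneously.

### 4.3. Solids with no lower bound on the thickness

Fix a bounded open convex polyhedron $D$ and $\lambda>0$. Let $S_Df$ minimize
$$\int_D(f-u)^2+\lambda\int_D|D^2u|^2,\qquad u\in H^2(D).$$
A *voxel solid* is a solid made of cubes of a regular grid, each cut in the standard way into six tetrahedra. For a voxel solid $\Omega\subset D$, let $S_\Omega f$ be the TPST fit (3.1) with Lebesgue design and the same $\lambda$, extended by zero to $D$.

**Theorem 3.** *Assume (A1). For a bounded operator $S$ on $L^2(D)$, the following are equivalent.*

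1. *There are voxel solids $\Omega_j\subset D$, with mesh sizes tending to zero and $|D\setminus\Omega_j|\to0$, such that $S_{\Omega_j}f\to Sf$ in $L^2(D)$ for every $f$.*
2. *$S$ is self-adjoint and $S_D\preceq S\preceq I$.*

**Remark 3.** Let $e_1,e_2$ be narrow bumps of unit $L^2$ norm at any two distinct points of $D$. Put $e=e_1+e_2$ and $\Lambda=I-S_D$. By the Cauchy–Schwarz inequality,
$$S=S_D+\frac{\langle\Lambda e,\cdot\rangle}{\langle\Lambda e,e\rangle}\Lambda e$$
satisfies condition 2. As the bumps narrow, $S_De_i\to0$ because $S_D$ is compact, and so $Se_1-(e_1+e_2)/2\to0$. A mask that omits an arbitrarily small volume can therefore copy a feature, at half its amplitude, to any prescribed location. This holds however small the bandwidth is.

## 5. Conclusions and discussion

TPST has the locality suggested by its bandwidth when the solid is at least one bandwidth thick, however narrow its gaps are. On thinner solids the worst-case range is $b^2/w$, and it has no bound independent of the thickness. This effect comes from the order of the penalty. With the penalty $\lambda\int|\nabla u|^2$, the exact smoother has range of order $\sqrt\lambda$ on every domain, by the argument of Gaffney (1959).

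Theorems 1 and 3 require $d\ge8r+1$, so they do not cover the lower degrees used in the experiments of Li et al. (2021). Theorem 2 applies to every degree when $r\ge1$. The solids in Theorem 3 are deliberately intricate, and we make no claim that typical masks behave like them. It remains open whether a penalty adapted to the local shape can keep second-order bias and have range $b$ on all solids.

---

# Supplemental Materials

## A. Partitions of unity and spline interpolation

### A.1. Proof of Lemma 1

Rescale so that $\delta=1$. Let $\mathcal N$ be a maximal $1/2$-separated set for $\operatorname{dist}_\Omega$. The open intrinsic balls of radius $1/4$ about its points are disjoint, and thickness gives each a volume of at least $c$. Hence a Euclidean ball of radius $2$ contains at most $C$ points of $\mathcal N$.

Let $U_\nu$ be the component of $\Omega\cap B(\nu,1)$ containing $\nu$. It is connected and covered by at most $C$ open intrinsic balls of radius $1/2$, so its intrinsic diameter is at most $C$.

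Take a nonnegative $\chi\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$, and put $\chi_\nu=\chi(\cdot-\nu)1_{U_\nu}$. Components are relatively open, so $\chi_\nu$ is locally on $\Omega$ the restriction of a smooth function. By maximality, $\sum_\nu\chi_\nu\ge1$. The functions $\psi_\nu=\chi_\nu/\sum_{\nu'}\chi_{\nu'}$ have the required properties. ∎

### A.2. Proof of Lemma 2

For a face $G$ of $T$ of dimension $0,1,2,3$, put $r_G=4r,2r,r,0$, respectively. For $j\le r_G$, let $Z_{G,j}$ consist of the polynomials on $G$ of degree at most $d-j$ whose derivatives up to order $r_{G'}-j$ vanish on every proper face $G'$ of $G$. Define $\mathcal I_Tf\in\mathcal P_d$ by
$$\int_G\partial^\alpha(f-\mathcal I_Tf)\,g=0,\qquad g\in Z_{G,j}, \tag{A.1}$$
for all $G$ and all derivatives $\partial^\alpha$ of order $j\le r_G$ normal to $G$. At a vertex, integration means evaluation.

Suppose that these moments vanish for $P\in\mathcal P_d$. By induction on $\dim G$, each $\partial^\alpha P|_G$ lies in $Z_{G,j}$ and is orthogonal to it, hence is zero. Taking $G=T$ gives $P=0$.

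To count the conditions, call $G$ *close* to a Bernstein index $(i_1,\dots,i_4)$ of degree $d$ if the entries at vertices outside $G$ sum to at most $r_G$. By the B-form, the number of conditions on $G$ equals the number of indices for which $G$ is a minimal close face. Two close faces intersect because $d>8r$. Their intersection is close because $r_G$ at least doubles when the dimension drops. Each index therefore has exactly one minimal close face, and (A.1) is uniquely solvable.

The operator $\mathcal I_T$ commutes with similarities and reproduces $\mathcal P_d$. Taylor's formula and compactness of the admissible shapes give the error bound.

Finally, let $F=T\cap T'$, let $\partial^\alpha$ be normal to $F$ and of order $j\le r$, and put $P=\partial^\alpha(\mathcal I_Tf-\mathcal I_{T'}f)|_F$. The two traces of $\partial^\alpha f$ on $F$ agree. For a face $G\subseteq F$, take any derivative of $P$ of order $i\le r_G-j$ that is tangent to $F$ and normal to $G$. By (A.1), its restriction to $G$ is orthogonal to $Z_{G,i+j}$. The same induction gives $P=0$, so $\mathcal If\in\mathcal S$. ∎

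## B. Proof of theoretical results

### B.1. Preliminaries

We combine exponential weights, as in Davies (1995), with superapproximation, as in Nitsche and Schatz (1974). Rescale so that $\delta=1$. Then $\Omega$ is $1$-thick, $h\le1\le R$, $1+\sqrt\lambda\le2R$, and either $h=1$ or $\lambda\ge1$.

For $B\subset\Omega$ and $0\le\gamma\le1$, put
$$\varphi=\sum_\nu\operatorname{dist}_\Omega(B,\nu)\psi_\nu,\qquad \omega=e^{\gamma\varphi},\qquad \omega_T=\max_T\omega.$$
Lemma 1 gives
$$|\varphi-\operatorname{dist}_\Omega(B,\cdot)|\le C,\qquad |D^k(\omega^2)|\le C_k\gamma\omega^2\quad(k\ge1). \tag{B.1}$$
Write $\|s\|_\omega^2=\int\omega^2s^2d\mu+\lambda\int\omega^2|D^2s|^2$.

**Lemma B.1.** *Under (A2) and (A3), every $s\in\mathcal S$ satisfies*
$$\sum_T\omega_T^2\|s\|_{H^2(T)}^2\le C\|s\|_\omega^2. \tag{B.2}$$
*If (A1) also holds and $\gamma=c_0/R$ with $c_0$ small enough, then $s^*=\mathcal I(\omega^2s)$ satisfies*
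$$\|s\|_\omega^2\le2\langle s,s^*\rangle_\lambda,\qquad \|s^*\|_{\infty,T}\le C\omega_T^2\|s\|_{\infty,T}. \tag{B.3}$$

*Proof.* The weight varies by a bounded factor on sets of intrinsic diameter one. Assumption (A3) controls the terms of order zero in (B.2). The Hessian terms are controlled directly if $\lambda\ge1$, and by the inverse inequality for polynomials if $h=1$.

For the gradient, let $Y_p$ be the convex set containing $p$ given by thickness. Apply the potential estimate on convex sets (Gilbarg and Trudinger, 2001, Lemma 7.16) to $\nabla s$. Its mean over an inscribed ball is at most $C\int_{Y_p}(|s|+|D^2s|)$, so
$$|\nabla s(p)|\le C\int_{Y_p}\frac{|s(q)|+|D^2s(q)|}{|p-q|^2}\,dq.$$
Multiply by $\omega(p)\le C\omega(q)$ and apply Young's inequality with the integrable kernel $|q|^{-2}1_{\{|q|\le1\}}$. This proves (B.2).

Let $e=\omega^2s-s^*$. Since $D^{d+1}s=0$ on $T$, every term of $D^{d+1}(\omega^2s)$ contains a derivative of $\omega^2$. By (B.1) and inverse inequalities,
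$$\|D^{d+1}(\omega^2s)\|_{\infty,T}\le C\gamma\omega_T^2h^{1/2-d}\|s\|_{H^2(T)}.$$
Lemma 2 then gives $\|D^ke\|_{\infty,T}\le C\gamma\omega_T^2h^{3/2-k}\|s\|_{H^2(T)}$ for $k\le2$. The case $k=0$ and an inverse inequality prove the second part of (B.3).

Since $|T|+\mu(T)\le Ch^3$, these bounds and (B.1) also give
$$\|s^*-\omega^2s\|_{\mu,T}+\|D^2s^*-\omega^2D^2s\|_T\le C\gamma\omega_T^2\|s\|_{H^2(T)}.$$
Summing over $T$ and using (B.2), we obtain
$$\big|\langle s,s^*\rangle_\lambda-\|s\|_\omega^2\big|\le C\gamma(1+\sqrt\lambda)\|s\|_\omega^2\le Cc_0\|s\|_\omega^2.$$
Choose $c_0$ so that the last constant is at most $1/2$. ∎

### B.2. Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* We must bound $s(p)^2$ when $\langle s,s\rangle_\lambda=1$. Sobolev's inequality on $Y_p$ and (B.2) with $\gamma=0$ give $|s(p)|\le C$, which is the first claim.

For the second claim, $w=\delta=1$. Let $\triangle'$ be the triangulation of size one, and put $M=\min(b^2,\#\triangle')$. Then $\|s\|\le C$ and $\|D^2s\|\le1/M$. For $T\in\triangle'$, let $g_T$ be the mean of $\nabla s$ and let $e_T=\|D^2s\|_T$. The Poincaré and Sobolev inequalities give
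$$|g_T|+\|s\|_{\infty,T}\le C(\|s\|_T+e_T),\qquad \operatorname{osc}_Ts\le C(|g_T|+e_T).$$
They also give $|g_T-g_{T'}|\le C(e_T+e_{T'})$ when $T$ and $T'$ share a face.

For each integer $1\le k\le M$, every tetrahedron belongs to a face-connected family of $k$ tetrahedra. One member of that family has $\|s\|_T\le Ck^{-1/2}$. Taking $k=\lfloor M\rfloor$ and summing along a path in the family, we obtain
$$|g_T|\le CM^{-1/2}+C\sqrt M\,\|D^2s\|\le CM^{-1/2}\quad\text{for every }T.$$
Taking $k=\lfloor M^{1/3}\rfloor$ now gives $|s|\le Ck^{-1/2}+CkM^{-1/2}\le CM^{-1/6}$. Since $\#\triangle'\asymp|\Omega|$, rescaling completes the proof. ∎

*Proof of Theorem 1.* Let $W$ vanish off $B$, and let $s=SW$. On tetrahedra meeting $B$ we have $1\le\omega\le C$. Hence (3.1), (B.3) and (A3) give
$$\|s\|_\omega^2\le2\int Ws^*d\mu\le C\|W\|_\mu\|s\|_\omega.$$
Since $\omega\ge ce^{\gamma\operatorname{dist}_\Omega(A,B)}$ on $A$, the leakage bound follows.

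Let $\omega_p$ be the weight for $B=\{p\}$. Applying (B.3) to $s=K_p$ gives
$$\|K_p\|_{\omega_p}^2\le2s^*(p)\le CK^*. \tag{B.4}$$
The triangle inequality gives $\omega_p\omega_q\ge ce^{\gamma\operatorname{dist}_\Omega(p,q)}$ everywhere. Therefore
$$|K(p,q)|=|\langle K_p,K_q\rangle_\lambda|\le Ce^{-\gamma\operatorname{dist}_\Omega(p,q)}\|K_p\|_{\omega_p}\|K_q\|_{\omega_q},$$
and (B.4) finishes the proof. ∎

*Proof of Corollary 1.* Here $R\asymp\delta\asymp h+b$. Intrinsic distance dominates Euclidean distance, and a ball of radius $t\ge h$ has $\mu$-measure at most $Ct^3$. Theorem 1, Proposition 1, (B.2) and (B.4) thus give, in the original units,
$$\int|K_p|\,d\mu\le C,\qquad \int_\Omega|D^2K_p|\le C\delta^{-2}. \tag{B.5}$$

Apply Lemma 1 at scale $h$. Let $P_\nu$ be the Taylor polynomial of $m$ of degree $\ell$ at $\nu$, and put $f=\sum_\nu\psi_\nu P_\nu$. Fix $p\in T$. Taylor's formula along paths of length $O(h)$ in $\Omega$ gives $|D^k(f-P_p)|\le CMh^{\ell+1-k}$ on $T$ for $k\le d+1$. By Lemma 2, the spline $s=\mathcal If$ satisfies $|s-m|\le CMh^{\ell+1}$ and $|D^2s|\le CM$. The bias bound now follows from (B.5) and the identity
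$$m(p)-Sm(p)=(m-s)(p)-S(m-s)(p)+\lambda\int_\Omega D^2K_p:D^2s.$$

The noise term $S\epsilon(p)$ is sub-Gaussian with squared parameter
$$\frac{\sigma^2|\Omega|}{n}\|K_p\|_\mu^2\le\frac{\sigma^2|\Omega|}{n}K^*.$$
A piecewise polynomial is bounded by a constant times its maximum over the $O(N)$ Lagrange nodes, and (A3) forces $N\le Cn$. The maximal inequality for sub-Gaussian variables completes the proof. ∎

### B.3. Proof of Theorem 2

Rescale so that $w=1$. Then $H=b^{2/3}\ge4$ and $h\le1$. By (A3), each arm has $\mu$-measure of order $H$, and $\int z^2d\mu\asymp H^3$ over each arm. In particular, $\theta\in[c,1-c]$. For $u=Sm$, equation (3.1) gives
$$\|u\|^2+\|u\|_\mu^2+b^4\|D^2u\|^2\le C\|m\|_\mu^2\le CH. \tag{B.6}$$

Since $L\ge b$, every $v\in H^2(0,L)$ satisfies $\sup v^2\le Cb^{-1}\int_0^L\{v^2+b^4(v'')^2\}$. Apply this along the bar and integrate over the cross-section. Every unit cube $Q$ in the bar then has $\|u\|_Q^2\le CH/b$. By Sobolev's inequality and (B.6), $|u|\le Cb^{-1/6}$ on the bar.

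Cover $\Omega$ by a chain of $O(L)$ unit cubes $Q_i\subset\Omega$ with bounded overlap, consecutive cubes sharing at least half their volume. On $Q_i$, the function $u$ differs uniformly from an affine function by at most $C\|D^2u\|_{Q_i}$. Summing along the chain, the gradients of any two of these affine functions differ by at most
$$C\sqrt L\,\|D^2u\|\le C\sqrt{LH}/b^2=C\sqrt L/(bH).$$
Let $g$ be the $z$-slope of one of them. Add the increments of $u$ along a vertical line, starting from the bar. This gives $u=gz+O(\eta)$ on both arms, with the same $g$.

Finally, take $s=z$ in (3.1), so that $\int uz\,d\mu=\int mz\,d\mu$. By (B.6), the bar contributes at most $C\sqrt{HL}\le C\eta H^2$. Hence
$$g\int_{A\cup B}z^2d\mu=H^{-1}\int_Bz^2d\mu+O(\eta H^2).$$
Thus $gH=\theta+O(\eta)$. Testing the definition of $\mathcal L$ with $m/\|m\|_\mu$ gives the last assertion. ∎

### B.4. Proof of Theorem 3

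For an open set $U\subset D$, let $H^2(U)$ denote the functions with $u,D^2u\in L^2(U)$. Extend both $u$ and $D^2u$ by zero. For $f\in L^2(D)$ and a closed subspace $\mathcal V\subset H^2(U)$, put
$$J_U(u)=\int_U(2fu-u^2-\lambda|D^2u|^2),\qquad \Phi_f(\mathcal V)=\max_{u\in\mathcal V}J_U(u).$$
The maximizer $S_{\mathcal V}f$ satisfies $\Phi_f(\mathcal V)=\langle f,S_{\mathcal V}f\rangle$ and
$$\|S_{\mathcal V}f-u\|^2+\lambda\|D^2(S_{\mathcal V}f-u)\|^2=\Phi_f(\mathcal V)-J_U(u),\qquad u\in\mathcal V. \tag{B.7}$$
We use the standard fact that a finite union of segments in $\mathbb R^3$ is removable for $H^2$, since almost every line parallel to an axis misses it.

**Necessity.** Each $S_{\Omega_j}$ is self-adjoint and at most $I$. For $v\in C^\infty(\mathbb R^3)$, Lemma 2 gives
$$\langle f,S_{\Omega_j}f\rangle\ge J_{\Omega_j}(\mathcal Iv)\longrightarrow J_D(v).$$
Such $v$ are dense in $H^2(D)$, so $S\succeq S_D$.

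**Sufficiency.** The operators in condition 1 are contractions on a separable space, so a diagonal argument shows that their class is closed under strong limits. Steps 1 and 2 reduce $S$ to a smoother on a cracked domain with finitely many permitted jump patterns. Steps 3–6 build solids that enforce those patterns.

*Step 1: hidden covariates.* The operator $S_D$ is compact and its fixed space is $\mathcal P_1$. Thus $\Lambda=I-S_D$ is invertible on $\mathcal P_1^\perp$. Condition 2 gives
$$I-S=\Lambda^{1/2}(I-G)\Lambda^{1/2},\qquad 0\preceq G\preceq I\ \text{ on }\mathcal P_1^\perp.$$
By strong approximation, we may assume that $G$ has finite rank and norm less than one. Then $I-G=(I+\Theta\Theta^*)^{-1}$ for some $\Theta:\mathbb R^k\to\mathcal P_1^\perp$.

Let $X=\Lambda^{-1/2}\Theta$, with columns $X_1,\dots,X_k\in L^2(D)$. Then $Sf=v+X\theta$, where $(v,\theta)\in H^2(D)\times\mathbb R^k$ minimizes
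$$\|f-v-X\theta\|^2+\lambda\|D^2v\|^2+|\theta|^2. \tag{B.8}$$
Indeed, eliminating $v$ leaves $\|\Lambda^{1/2}f-\Theta\theta\|^2+|\theta|^2$. The final residual is therefore $\Lambda^{1/2}(I+\Theta\Theta^*)^{-1}\Lambda^{1/2}f$.

*Step 2: cracks.* Take the closed cells $Q\subset D$ of the grid $t\mathbb Z^3$, with $t$ small. For $1\le l\le k$, let $Q_l$ be the concentric cube of side $(1-lt)t$. The surfaces $\Gamma_l=\bigcup_Q\partial Q_l$ are disjoint. Let $\Gamma$ be their union.

Put $\sigma_l(x)=(-1)^{\lfloor x/(2^lt)\rfloor}$, which is constant inside each cell. Define
$$\phi_l=\bar X_{l,Q}+\tfrac12(\lambda|D|)^{-1/2}\sigma_l(x)(y-y_Q)^2\quad\text{on each }Q_l,$$
and $\phi_l=0$ elsewhere. Here $\bar X_{l,Q}$ is the mean of $X_l$ over $Q$, and $y_Q$ is the second coordinate of the center of $Q$. Hessians are taken off $\Gamma$.

As $t\to0$, we have $\phi_l\to X_l$ in $L^2$. Also $\sigma_l$ and $\sigma_l\sigma_{l'}$, $l\ne l'$, tend weakly to zero. Hence $\lambda\int D^2\phi_l:D^2\phi_{l'}\to1_{\{l=l'\}}$.

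Moreover, $\int D^2\phi_l:D^2v\to0$ uniformly over bounded sets of $v\in H^2(D)$. It suffices to check this for $\int\sigma_l\partial_y^2v$. For $\chi\in C_c^\infty(D)$,
$$\int\chi\sigma_l\,\partial_y^2v=\int\sigma_lv\,\partial_y^2\chi,$$
which tends to zero uniformly by Rellich's theorem. The remaining part is at most $\|1-\chi\|\,\|D^2v\|$, and can be made arbitrarily small.

Consequently, the normal equations for
$$\mathcal V=H^2(D)+\operatorname{span}(\phi_1,\dots,\phi_k)\subset H^2(D\setminus\Gamma), \tag{B.9}$$
written on $H^2(D)\times\mathbb R^k$, converge in norm to the coercive equations of (B.8). Thus $S_{\mathcal V}\to S$. It remains to realize $S_{\mathcal V}$ for fixed $t$.

*A notion of approximation.* Consider triples $(U,\mathcal V,\phi)$, where $\mathcal V\subset H^2(U)$ is closed and $\phi\in\mathcal V^k$. We say that $(U_j,\mathcal V_j,\phi^j)$ *approximates* $(U,\mathcal V,\phi)$, where $|D\setminus U|=0$, if:

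- (a) $|D\setminus U_j|\to0$ and $(\phi^j,D^2\phi^j)\to(\phi,D^2\phi)$ in $L^2(D)$;
- (b) $\limsup_j\Phi_f(\mathcal V_j)\le\Phi_f(\mathcal V)$ for all $f$.

Condition (b) need only be checked on a countable dense set of $f$. Successive approximations can therefore be combined into one diagonal sequence.

In each step below, the sets $U_j$ eventually contain every compact subset of some open subset of $U$ of full measure. Maximizers have bounded norms, and Hessians pass to weak limits on that open set. By weak lower semicontinuity, (b) follows once we prove:

- (b′) if $u_j\in\mathcal V_j$ and $\|u_j\|+\|D^2u_j\|$ is bounded, then every weak $L^2$ limit of $u_j$ lies in $\mathcal V$.

*Step 3: corrugating the cracks.* Matching values across a flat crack does not match normal derivatives. We correct this by corrugation.

Divide each face of each $Q_l$ into $j^2$ squares. On each square, attach an outward right pyramid whose height is a quarter of its side. Let $\Gamma_l^j$ be the resulting surfaces, which are disjoint and lie in $D$ for large $j$. Extend the polynomial defining $\phi_l$ into the pyramids to obtain $\phi_l^j$. Writing $[u]$ for the inner minus the outer trace, set
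$$\mathcal V_j=\{u\in H^2(D\setminus\Gamma^j):\ [u]=\theta_l[\phi_l^j]\text{ on each }\Gamma_l^j,\text{ for some }\theta\in\mathbb R^k\}.$$
Condition (a) is immediate.

For (b′), first take a bounded sequence $v_j$ with no jumps. Let $a$ be the side of a small square, and let $Y$ be the axis-parallel cube of side $3a$ with the same center. Away from the edges of $Q_l$, the surface cuts $Y$ into two Lipschitz pieces whose shapes do not depend on $j$.

A function with no jump and zero Hessian on both pieces is affine, because an affine function vanishing on the sides of a pyramid is zero. The usual compactness proof of the Bramble–Hilbert lemma therefore gives
$$\inf_{P\in\mathcal P_1}\|v_j-P\|_Y\le Ca^2\|D^2v_j\|_Y.$$
These cubes have bounded overlap. Hence the mollifications of $v_j$ at radius $a/4$ have Hessians bounded in $L^2$ near any interior point of a face. They have the same weak limit as $v_j$. That limit is thus $H^2$ across the faces, and it belongs to $H^2(D)$ because the edges are removable.

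In general, write $u_j=v_j+\sum_l\theta_l^j\phi_l^j$ with $[v_j]=0$. If $|\theta^j|$ were unbounded, division by $|\theta^j|$ would give, along a subsequence, $v+\sum_l\theta_l\phi_l=0$ with $v\in H^2(D)$ and $|\theta|=1$. This is impossible, since $\phi_l$ is the only term that jumps across $\Gamma_l$. Thus $\theta^j$ is bounded and (b′) holds.

*Step 4: finitely many relations.* Fix the corrugation and drop its index. No facet is parallel to the plane $y=0$, so $[\phi_l]$ is a nonconstant polynomial on every facet of $\Gamma_l$.

Consider pairs $p,p'$ in the relative interiors of two nonparallel facets $F,F'$ of the same $\Gamma_l$. Require that $[\phi_l]$ be nonzero at both points, and that $p'-p$ and the two normals be linearly independent. These pairs form a dense open subset of $F\times F'$.

Choose a sequence of such pairs that is dense in every such product and whose segments $[p,p']$ are disjoint. This can be done inductively. Choose $p$ off the earlier lines and off the plane of $F'$. Then $p'$ need only avoid finitely many planes through $p$.

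Impose on $u\in H^2(D\setminus\Gamma)$ the first $i$ of the relations
$$\frac{[u](p)}{[\phi_l](p)}=\frac{[u](p')}{[\phi_l](p')}. \tag{B.10}$$
In three dimensions, one-sided point values are bounded functionals on $H^2$, and jumps are continuous inside each facet. The resulting subspaces are therefore closed. They decrease with $i$ and contain every $\phi_l$. By density, their intersection is the space of Step 3, since any two parallel facets can be compared through a third. Hence they approximate that space.

*Step 5: enforcing the relations by torsion.* Fix finitely many pairs. For each pair, choose orthonormal coordinates with $p=(0,0,0)$ and $p'=(L,0,0)$. By the independence condition, the $z$-axis can be chosen transversal to both facets, with $\phi_l$ jumping upward at both points as $z$ increases. Call these jumps $\alpha,\alpha'>0$.

For small $\varepsilon$, define the shaft
$$P=\{0<x<L,\ |y|<\varrho(x),\ |z|<\varrho(x)\},\qquad \varrho(x)=\min\{\varepsilon\alpha+x,\ \varepsilon^{2/3},\ \varepsilon\alpha'+L-x\}.$$
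Its four *pins* are $q_\pm=(0,0,\pm\varepsilon\alpha)$ and $q'_\pm=(L,0,\pm\varepsilon\alpha')$. The shafts have disjoint closures in $D$, and the pins are at distance at least $c\varepsilon$ from $\Gamma$. Put
$$U_\varepsilon=\Big\{D\setminus\Big(\Gamma\cup\bigcup\overline P\Big)\Big\}\cup\bigcup P\cup\bigcup_{\text{pins }q}B(q,\varepsilon^3).$$
Each shaft is thus uncracked and is attached to the rest only at its pins. We show that the spaces $H^2(U_\varepsilon)$ approximate the space of Step 4. Constants in this step may depend on everything except $\varepsilon$.

For (b′), let $u_\varepsilon$ be bounded in $H^2(U_\varepsilon)$. Let $g(x)$ be the mean of $\partial_zu_\varepsilon$ over the cross-section of $P$ at $x$. Since $|\varrho'|\le1$, differentiation and the Cauchy–Schwarz inequality give
$$|g(0)-g(L)|\le C\Big(\int_0^L\varrho^{-2}\Big)^{1/2}\|D^2u_\varepsilon\|_P\le C\varepsilon^{-2/3}.$$
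The functional $u(q_+)-u(q_-)-2\varepsilon\alpha g(0)$ vanishes on affine functions. Scaling on the box $(0,\varepsilon\alpha)\times(-\varepsilon\alpha,\varepsilon\alpha)^2\subset P$ bounds it by $C\varepsilon^{1/2}\|D^2u\|_P$. The same holds at the other end. Therefore
$$\Big|\frac{u_\varepsilon(q_+)-u_\varepsilon(q_-)}{\alpha}-\frac{u_\varepsilon(q'_+)-u_\varepsilon(q'_-)}{\alpha'}\Big|\le C\varepsilon^{1/3}. \tag{B.11}$$

A weak limit $u$ belongs to $H^2(D\setminus\Gamma)$, because the segments are removable. The facet at $p$ cuts a small fixed half-ball $B(p,r_0)\cap\{x<0\}$ into two convex sets. Both lie in $U_\varepsilon$, and their closures contain $q_+$ and $q_-$, respectively. On each, weak $H^2$ convergence implies uniform convergence. Hence $u_\varepsilon(q_\pm)$ tend to the two one-sided values of $u$ at $p$. The same holds at $p'$, so (B.11) yields (B.10).

For (a), take any $\phi=\phi_{l'}$. Inside $P$, replace it by $a_0(x)+a_1(x)z/\varepsilon$, where $a_0,a_1$ are the affine functions that make it agree with $\phi$ at the four pins. Then $a_0=O(1)$, and both $a_1(0)$ and $a_1(L)$ equal $\tfrac12 1_{\{l=l'\}}+O(\varepsilon)$. The replacement is therefore $O(\varepsilon^{-1/3})$ and has bounded Hessian. Since $|P|=O(\varepsilon^{4/3})$, the replacement and its Hessian tend to zero in $L^2(P)$.

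Finally, use a cutoff supported in $B(q,2\varepsilon^3)$ to make the function equal to $\phi(q)$ on $B(q,\varepsilon^3)$. Before this change its gradient is $O(\varepsilon^{-1})$. The change thus creates a Hessian of size $O(\varepsilon^{-4})$ on a volume $O(\varepsilon^9)$, whose squared $L^2$ norm is $O(\varepsilon)$. We obtain functions $\phi_{l'}^\varepsilon\in C^\infty(U_\varepsilon)$ satisfying (a).

*Step 6: voxels.* Fix $\varepsilon$, and exhaust $U_\varepsilon$ by finite unions $E$ of closed cubes. For each $E$, extend the $\phi_l^\varepsilon$ smoothly from a neighborhood of $E$ to $\mathbb R^3$. Join the components of $E$ by finitely many segments in $D$. Let $\Omega$ be the union of the closed cubes of a fine grid that meet the resulting connected set.

For a sufficiently fine grid, $\Omega$ is a voxel solid in $D$ whose interior contains $E$. As the grid is refined, $|\Omega\setminus E|\to0$, and the interpolation errors in Lemma 2 tend to zero. With a fine enough grid for each $E$, the triples $(\operatorname{int}\Omega,\mathcal S,\mathcal I\phi^\varepsilon)$ satisfy (a). Condition (b′) is immediate, because the target is all of $H^2(U_\varepsilon)$.

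Combining Steps 3–6 gives voxel solids $\Omega_j$, with mesh sizes tending to zero, and splines $\phi_l^j$ whose triples approximate (B.9). For $v\in C^\infty(\mathbb R^3)$ and $\theta\in\mathbb R^k$, put
$$u=v+\sum_l\theta_l\phi_l,\qquad u_j=\mathcal Iv+\sum_l\theta_l\phi_l^j.$$
Then $(u_j,D^2u_j)\to(u,D^2u)$ in $L^2(D)$. By (B.7) and (b),
$$\limsup_j\|S_{\Omega_j}f-u\|^2\le\Phi_f(\mathcal V)-J_{D\setminus\Gamma}(u).$$
Such functions $u$ are dense in $\mathcal V$. Letting $u\to S_{\mathcal V}f$ proves that $S_{\Omega_j}f\to S_{\mathcal V}f$. ∎
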